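# Lifelong Learning under an Unknown Law of Change

Claude

*Autonomous unpublished manuscript*

## Abstract

We study lifelong learning when every task arises from the previous one by the same unknown transformation. Existing guarantees for changing environments require slow or rare changes, a given family of candidate transformations, or many examples per task. We show that none of these is needed. Let the data distribution evolve by an arbitrary unknown Markov kernel, subject only to its densities staying bounded with respect to some unknown distribution. Then for every class of finite VC dimension, one example per task suffices to compete with the best hypothesis of each individual task. The average excess error over $n$ tasks is $n^{-1/4+o(1)}$, and we prove that the exponent $1/4$ is optimal. The proof does not estimate the kernel. It shows that the error sequences produced by all kernels together form a set of small metric entropy.

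## 1 Introduction

A lifelong learner meets many tasks and receives little data for each. It can succeed only if the tasks are related, and in Baxter's model [1] they are related by being drawn i.i.d. from one environment. Pentina and Lampert [2] asked what remains possible when the environment changes in a consistent way. In their motivating example, each task is a rotated copy of its predecessor. They give the learner a family of transfer algorithms, one for each angle, assume that the expected quality of every algorithm is constant over time, and prove a bound that can guide the choice among them. Thus the type of change has to be known beforehand. Moreover, each algorithm sees only two training sets, so its error need not approach the optimum as tasks accumulate.

Other approaches impose different restrictions. The theory of drifting distributions needs changes that are small [3, 4, 5] or rare [6], which excludes even a rotation by a fixed angle. Online methods that exploit dynamics compete with a given class of dynamical models and pay for its complexity [7, 8]. The model closest to ours is due to Lampert [9], who extrapolates a sequence of distributions by learning a fixed operator on their kernel embeddings. His consistency argument lets the number of examples per task tend to infinity. Work on evolving domains [10, 11] bounds the future error in terms of a map that captures the evolution well. Peng et al. [12] allow unknown transformations, but their tasks share one true predictor and their examples are paired across tasks.

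In this work we ask whether consistency is enough by itself. The law of change is an arbitrary Markov kernel. It may be deterministic or random, discontinuous, and non-mixing, and it may act on the labels and on hidden variables. We assume only that the distributions it produces are bounded by $\kappa$ times a common distribution, as in smoothed online learning [13]. The learner receives one independent example from each task, so it never sees a point together with its image.

First, we prove that every VC class can be learned in this setting, with average excess error

$$\Big(\frac{\kappa\, d^*}{n}\Big)^{1/4} n^{o(1)},$$

where $d^*$ is the dual VC dimension. The benchmark is the best hypothesis for each task separately, which may change completely at every step. This bound uses a known reference distribution on the inputs. Second, we remove that knowledge at the price of replacing $\kappa$ by $\kappa^2$. Third, we show that the displayed rate is optimal in $n$, $\kappa$ and $d^*$ simultaneously, up to the factor $n^{o(1)}$. To our knowledge, no earlier result gives vanishing excess error in this setting with a bounded number of examples per task.

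The exponent has a classical explanation in a special case. Under a measure-preserving bijection, the errors of a single hypothesis are the Fourier coefficients of a bounded measure, and such sequences can be denoised at rate about $n^{-1/4}$ [14]. Treating the hypotheses one at a time, however, costs a factor of order $\varepsilon^{-d}$ for VC dimension $d$ and accuracy $\varepsilon$. Our main technical result, Theorem 1, handles all hypotheses at once and keeps the exponent independent of the dimension.

## 2 Preliminaries

All tasks share an input space $\mathcal X$, the labels $\mathcal Y=\{-1,1\}$ and a hypothesis set $H$. Task $t$ is a distribution $D_t$ on $\mathcal X\times\mathcal Y$ with input marginal $P_t$, and $\mathrm{er}_t(h)=D_t\{h(x)\neq y\}$. The learner chooses $h_t\in H$ and then receives an example $(x_t,y_t)\sim D_t$, drawn independently of the past. Its performance is

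$$\mathrm{exc}_n=\mathbf E\,\frac1n\sum_{t=1}^n\Big(\mathrm{er}_t(h_t)-\inf_{h\in H}\mathrm{er}_t(h)\Big).$$

**Definition 1** (Consistent change). *The tasks are $\kappa$-consistent if there are a state space $\Omega$, a Markov kernel $K$ on $\Omega$, distributions $\lambda,\mu_1,\mu_2,\dots$ on $\Omega$, and a map $\pi:\Omega\to\mathcal X\times\mathcal Y$ such that for all $t\geq1$*

$$\mu_{t+1}=\mu_tK,\qquad \mu_t\le\kappa\lambda, \tag{1}$$

*and $D_t$ is the image of $\mu_t$ under $\pi$. The reference distribution $\nu$ is the input marginal of the image of $\lambda$.*

The basic case is $\Omega=\mathcal X\times\mathcal Y$. There the second condition holds whenever $P_t\le(\kappa/2)\nu$ for some distribution $\nu$, by taking $\lambda$ to be $\nu$ with uniform labels. This covers rotations of any task whose inputs have a bounded density on a disc. With $\kappa=2$, it covers every evolution in which the input marginal stays fixed. The learner knows $H$, $\kappa$ and $n\ge2$, but not $\Omega$, $K$, $\pi$, $\mu_1$ or $\lambda$. All spaces are standard Borel, and we make the usual measurability assumptions on $H$.

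Let $d\ge1$ be the VC dimension of $H$. Let $d^*\geq 1$ bound its dual VC dimension, the largest number of hypotheses on which the inputs realize all label patterns. One can always take $d^*<2^{d+1}$ [15], and for halfspaces in $\mathbb R^p$ both dimensions are at most $p+1$. By Sauer's lemma, $k$ points have at most $(k+1)^d$ labelings, and $k$ hypotheses show at most $(k+1)^{d^*}$ patterns.

We use the exponential weights algorithm [16]. For $M$ experts and $T$ rounds with losses in $[0,1]$, its expected total loss exceeds that of the best expert by at most $\sqrt{T\log M}$.

For a bounded subset $S$ of a normed space, let $\mathrm{Cov}(S,\varepsilon)$ be the least number of closed balls of radius $\varepsilon$, with arbitrary centres, that cover $S$. Define

$$\gamma(S)=\sup_{\varepsilon>0}\ \varepsilon^2\log \mathrm{Cov}(S,\varepsilon).$$

This quantity is monotone in $S$ and satisfies $\gamma(aS)=a^2\gamma(S)$.

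A finite-dimensional normed space $E$ is *$\Lambda$-smooth* if $\frac12\|\cdot\|^2$ has a $\Lambda$-Lipschitz gradient $J:E\to E^*$. In that case $\|x+y\|^2\le\|x\|^2+2\langle Jx,y\rangle+\Lambda\|y\|^2$. Hence independent centred random vectors satisfy

$$\mathbf E\Big\|\sum_iX_i\Big\|^2\le\Lambda\sum_i\mathbf E\|X_i\|^2. \tag{2}$$

The space $\ell_q$ is $(q-1)$-smooth for $q\ge2$ [17]. For any norm, $u$ is a subgradient of $\frac12\|\cdot\|^2$ at $x$ exactly when $\langle u,x\rangle=\|x\|^2=\|u\|_*^2$. This relation is symmetric between a space and its dual.

Logarithms are natural, and $c,C$ denote positive absolute constants that may change from line to line. For $\Lambda\ge2$ we write

$$\Psi(\Lambda)=\Lambda^C\exp\big(C\sqrt{\log n\,\log\Lambda}\big).$$

This factor is $n^{o(1)}$ whenever $\Lambda=n^{o(1)}$.

## 3 Complexity of error sequences

The set of all kernels is too large to estimate, so we study their effect on the errors. We proceed in two stages. First we bound the entropy of a family of Hankel operators. Then we show that every consistent sequence of errors lies in the convex hull of their images.

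The first two lemmas are known in substance. Lemma 1 is Maurey's sampling argument [18], and sharper forms of Lemma 2 appear in [19].

**Lemma 1.** *If $S$ consists of at most $M$ points of norm at most $R$ in a $\Lambda$-smooth space, $\Lambda\geq1$, then $\gamma(\operatorname{conv}S)\le5\Lambda R^2\log M$.*

*Proof.* For $\varepsilon\ge R$ one ball suffices. Otherwise write a point of the hull as the mean of a random element of $S$, and average $k=\lceil4\Lambda R^2/\varepsilon^2\rceil$ independent copies. By (2), some outcome lies within $\varepsilon$ of the point. There are at most $M^k$ such averages. $\square$

**Lemma 2.** *Let $S$ lie in the unit ball of a $\Lambda$-smooth space of dimension at most $e^\Lambda$, where $\Lambda\ge2$. Then $\gamma(\operatorname{conv}S)\le C\Lambda^4(1+\gamma(S))$.*

*Proof.* Radii $\varepsilon\geq1$ contribute nothing. For $\varepsilon<e^{-\Lambda}$, the volume bound for the unit ball gives $\varepsilon^2\log\mathrm{Cov}\le\varepsilon^2e^\Lambda\log(3/\varepsilon)\le2$.

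In the remaining range put $k=\lceil\log_2(2/\varepsilon)\rceil\le3\Lambda$. For $x\in S$ let $x^0=0$, and let $x^j$ be a nearest centre in a minimal $2^{-j}$-cover of $S$. The increments $x^j-x^{j-1}$ form a set $S_j$ of at most $\exp(2\cdot4^j\gamma(S))$ points of norm at most $3\cdot2^{-j}$. By Lemma 1, $\gamma(\operatorname{conv}S_j)\le90\Lambda\gamma(S)$.

Every point of $\operatorname{conv}S$ is within $\varepsilon/2$ of $\sum_{j=1}^k\operatorname{conv}S_j$. Covering each summand at radius $\varepsilon/(2k)$ gives $\log\mathrm{Cov}(\operatorname{conv}S,\varepsilon)\le360k^3\Lambda\gamma(S)/\varepsilon^2$. $\square$

For a single operator, duality of entropy under uniform convexity is due to Bourgain, Pajor, Szarek and Tomczak-Jaegermann [20]. Our operator is unknown, so we need one cover that serves a whole family. We construct it from regularized minimizers, a device also used for chaining in [21].

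**Lemma 3** (Duality for families). *Let $G$ and $E^*$ be $\Lambda$-smooth, $\Lambda\geq1$. Let $\mathcal V$ be a family of linear maps $E\to G$ of norm at most $1$, contained in the convex hull of $M$ maps of norm at most $R$. Put*

$$S=\{V\xi:V\in\mathcal V,\ \|\xi\|\le1\},\qquad S^*=\{V^*a:V\in\mathcal V,\ \|a\|\le1\}.$$

*Then $\gamma(S^*)\le C\big(\Lambda^2\gamma(S)+\Lambda R^2\log M\big)$.*

*Proof.* Fix $\varepsilon\in(0,1)$ and $k$ with $2^{-k}\le\varepsilon/4$. Let $s_j=2^{-j}$ and $\tau_j=(\varepsilon/16)(3/2)^j$. For $0\le j<k$ take a minimal cover of $S$ at radius $\tau_j/(2\Lambda)$. Let $\mathcal C_j\subset G^*$ consist of the points $J_G(s_jv/\tau_j)$, where $v$ ranges over its centres. Then

$$\sum_j\log|\mathcal C_j|\le\sum_j\frac{4\Lambda^2\gamma(S)}{\tau_j^2}\le\frac{C\Lambda^2\gamma(S)}{\varepsilon^2}. \tag{3}$$

Now fix $V\in\mathcal V$ and $a_0\in G^*$ with $\|a_0\|\le1$. Given $a_j$ with $\|a_j\|\le s_j$, let $b_j$ minimize

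$$\tfrac12\|V^*(a_j-b)\|^2+\tfrac12\tau_j^2\|b\|^2$$

over $b\in G^*$, and put $w_j=V^*(a_j-b_j)$. Comparison with $b=a_j$ shows that $\|w_j\|\le\tau_js_j$ and $\|b_j\|\le s_j$.

Let $u_j=J_{E^*}(w_j)\in E$, so that $\|u_j\|=\|w_j\|$. By optimality, $Vu_j/\tau_j^2$ is a subgradient of $\frac12\|\cdot\|^2$ at $b_j$. Therefore

$$b_j=J_G\big(Vu_j/\tau_j^2\big),\qquad Vu_j/\tau_j^2\in(s_j/\tau_j)\,S.$$

Since $J_G$ is $\Lambda$-Lipschitz, some $c_j\in\mathcal C_j$ satisfies $\|b_j-c_j\|\le s_j/2$. Continue with $a_{j+1}=b_j-c_j$.

The sum $\bar c=\sum_{j<k}c_j$ has norm at most $\sum_j\frac32s_j\le3$, and

$$\|V^*(a_0-\bar c)\|=\Big\|\sum_{j<k}w_j+V^*a_k\Big\|\le\frac\varepsilon{16}\sum_{j\geq0}\Big(\frac34\Big)^j+\frac\varepsilon4=\frac\varepsilon2.$$

The sets $\mathcal C_j$ do not depend on $V$ or $a_0$, so (3) bounds the logarithm of the number of possible $\bar c$. For each of them, $\{V^*\bar c:V\in\mathcal V\}$ lies in the convex hull of $M$ points of norm at most $3R$. Covering these hulls at radius $\varepsilon/2$ by Lemma 1 completes the proof. $\square$

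We now define the operators. Let $F$ be a finite set, whose elements will be hypotheses. Let $\mathcal Z\subset[-1,1]^F$ be a finite set, whose elements will be loss vectors. Put $\Lambda=2+\log(n|F|)$ and $q=\max\{2,\log|F|\}$. On $\mathbb R^F$ we use the norm

$$|v|=\Big(\frac1{|F|}\sum_{h\in F}|v(h)|^q\Big)^{1/q},\qquad\text{for which}\qquad |v|\le\|v\|_\infty\le3|v|. \tag{4}$$

For $N,T\le n$, let $E_N=\mathbb R^N$ with $\|\xi\|^2=\frac1N\sum_b\xi_b^2$, and let $G_T=(\mathbb R^F)^T$ with $\|p\|^2=\frac1T\sum_t|p_t|^2$. Dual pairings are averages over $b$ and over $t$, respectively. Gradients act coordinatewise, so both $E_N=E_N^*$ and $G_T$ are $\Lambda$-smooth. Their dimensions are at most $e^\Lambda$.

A string $z=(z_0,\dots,z_{N+T-2})$ is *admissible* if $z_u=\eta_uv_u$ with $v_u\in\mathcal Z$, $\eta_u\in\mathbb R$ and $\sum_u\eta_u^2\le\max\{N,T\}$. It defines $V_z:E_N\to G_T$ and its adjoint by

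$$(V_z\xi)_t=\frac1N\sum_{b=0}^{N-1}\xi_b\,z_{b+t},\qquad (V_z^*a)_b=\frac1T\sum_{t=0}^{T-1}\langle a_t,z_{b+t}\rangle.$$

Each $u$ has at most $\min\{N,T\}$ representations as $b+t$. By Cauchy–Schwarz, $\|V_z\|^2\le\frac1{NT}\sum_{b,t}\eta_{b+t}^2\le1$. Let $S(N,T)$ and $S^*(N,T)$ be the sets of Lemma 3 for the family of all admissible strings. They are compact and contain $0$.

**Theorem 1.** *For every power of two $T\le n$,*

$$\gamma\big(\operatorname{conv}S(T,T)\big)\le A:=\Psi(\Lambda)\,(1+\log|\mathcal Z|).$$

*Proof.* For a position $u$ and $v\in\pm\mathcal Z$, define $(W_{u,v}\xi)_t=\frac{N+T}N\xi_{u-t}v$, where entries of $\xi$ outside its range are zero. Then $\|W_{u,v}\|^2\le(N+T)^2/(NT)$, and

$$V_z=\sum_u\frac{\eta_u}{N+T}W_{u,v_u},\qquad\sum_u|\eta_u|\le N+T.$$

The set of maps $W_{u,v}$ is symmetric, so its convex hull contains every $V_z$. Thus Lemma 3 applies both to the maps $V_z$ and to their adjoints, with $R^2=(N+T)^2/(NT)$ and $M=4n|\mathcal Z|$.

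Let $B\geq1$ be an integer with $BT\le n$. We claim that

$$S(BT,T)\subset\sqrt2\operatorname{conv}S(T,T),\qquad S^*(BT,BT)\subset\operatorname{conv}S^*(BT,T). \tag{5}$$

For the first inclusion, split $\xi$ into blocks $\xi^0,\dots,\xi^{B-1}$ of length $T$. Let $z^i$ be the substring of length $2T-1$ starting at position $iT$. Then $V_z\xi=\frac1B\sum_iV_{z^i}\xi^i$. Let $Tw_i^2$ be the sum of $\eta_u^2$ over $z^i$, so that $V_{z^i}\xi^i\in w_i\|\xi^i\|S(T,T)$. Every position belongs to at most two substrings, so $\frac1B\sum_iw_i^2\le2$. Cauchy–Schwarz gives $\frac1B\sum_iw_i\|\xi^i\|\le\sqrt2$, as required.

For the second inclusion, split $a$ into blocks $a^i$ of length $T$. Then $V_z^*a=\frac1B\sum_iV_{z^i}^*a^i$, where $z^i$ now has length $BT+T-1$. Each $z^i$ is admissible, and $\frac1B\sum_i\|a^i\|\le1$. This proves (5).

Write $g(T)=\gamma(S(T,T))$. Using (5) with Lemma 2, and alternating with Lemma 3, we obtain

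$$\begin{aligned}
\gamma(S(BT,T))&\le C\Lambda^4\big(1+g(T)\big),\\
\gamma(S^*(BT,T))&\le C\big(\Lambda^2\gamma(S(BT,T))+\Lambda B\log M\big),\\
\gamma(S^*(BT,BT))&\le C\Lambda^4\big(1+\gamma(S^*(BT,T))\big),\\
g(BT)&\le C\big(\Lambda^2\gamma(S^*(BT,BT))+\Lambda\log M\big).
\end{aligned}$$

Consequently,

$$g(BT)\le C\Lambda^{12}\big(g(T)+B\log M\big). \tag{6}$$

The essential point is that $B$ does not multiply $g(T)$.

Since $S(1,1)\subset\operatorname{conv}(\pm\mathcal Z)$, Lemma 1 gives $g(1)\le5\Lambda\log M$. Let $r=\lceil\sqrt{\log n/\log\Lambda}\,\rceil$. Every power of two $T\le n$ is a product of $r$ powers of two, each at most $2n^{1/r}$. Iterating (6) yields

$$g(T)\le(C\Lambda^{12})^{r+1}n^{1/r}\log M\le\Psi(\Lambda)(1+\log|\mathcal Z|).$$

One more application of Lemma 2 finishes the proof. $\square$

The next lemma is the only place where we use that the kernel does not change.

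**Lemma 4.** *Assume (1). Let $\zeta:\Omega\to\mathcal Z$ and $U\subset\Omega$ be measurable, let $T\le a$, and put $\rho=\frac1T\sum_{t=a-T+1}^{a+2T}\mu_t(U)$. Then*

$$\Big(\int_U\zeta\,d\mu_t\Big)_{t=a+1}^{a+T}\ \in\ \sqrt{\kappa\rho}\,\operatorname{conv}S(T,T).$$

*Proof.* Let $\bar\mu$ be the average of $\mu_s$ over $a-T<s\le a$, and let $f_s=d\mu_s/d\bar\mu$. We have $\frac1T\sum_sf_s=1$ and $(\max_sf_s)\bar\mu\le\kappa\lambda$. Hence

$$\frac1T\sum_s\int f_s^2\,d\bar\mu\le\int\max_sf_s\,d\bar\mu\le\kappa.$$

Fix $s$ with $\int f_s^2\,d\bar\mu\le\kappa$.

Let $\omega_1,\omega_2,\dots$ be an auxiliary Markov chain with initial law $\mu_1$ and kernel $K$. Put $\xi_b=f_s(\omega_{a-T+1+b})$ for $0\le b<T$. Then $\mathbf E\|\xi\|^2\le\kappa$. For every $j\ge0$, the Markov property gives

$$\mathbf E\,\frac1T\sum_{b=0}^{T-1}\xi_b\,(\mathbf 1_U\zeta)(\omega_{a-T+1+b+j})=\int f_s\,K^j(\mathbf 1_U\zeta)\,d\bar\mu=\int_U\zeta\,d\mu_{s+j}. \tag{7}$$

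Take $j=a+1-s+t$ for $0\le t<T$. The sequence in the statement then equals $\mathbf E\,V_z\xi$, where

$$z_u=(\mathbf 1_U\zeta)(\omega_{2a-T+2-s+u}),\qquad 0\le u\le2T-2.$$

All these times lie in $(a-T,a+2T]$. Let $Tw^2$ count those at which the chain is in $U$. Then $\mathbf Ew^2\le\rho$ and $V_z\xi\in w\|\xi\|S(T,T)$. Finally, $\mathbf E\,w\|\xi\|\le\sqrt{\kappa\rho}$, and the convex hull is closed and contains $0$. $\square$

## 4 Known reference distribution

We begin with a finite set of options and general losses.

**Theorem 2.** *Assume (1). Let $F$ and $\mathcal Z\subset[0,1]^F$ be known finite sets, let $\zeta:\Omega\to\mathcal Z$, and put $p_t=\int\zeta\,d\mu_t$. Suppose that after choosing $h_t\in F$ the learner observes $\zeta$ at an independent draw from $\mu_t$. With $A$ as in Theorem 1, there is a learner for which*

$$\mathbf E\,\frac1n\sum_{t=1}^n\Big(p_t(h_t)-\min_{h\in F}p_t(h)\Big)\le C\Big(\frac{\kappa A}n\Big)^{1/4}.$$

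*Proof.* For each power of two $T<n$, treat the tasks $T+1,\dots,2T$ as one epoch. By Lemma 4 with $a=T$ and $U=\Omega$, their sequence $(p_t)$ lies in $\sqrt{3\kappa}\operatorname{conv}S(T,T)$. This set is known to the learner. By Theorem 1, it has an $\varepsilon$-cover of logarithmic size at most $3\kappa A/\varepsilon^2$.

Each centre $\hat p$ defines an expert who plays a minimizer of $\hat p_t$ at time $t$. By (4), the expert of a centre nearest to $(p_t)$ has total excess at most $2\sum_t\|p_t-\hat p_t\|_\infty\le6\varepsilon T$. Exponential weights therefore has expected total excess at most

$$6\varepsilon T+\sqrt{3\kappa AT}/\varepsilon.$$

Choose $\varepsilon=(\kappa A/T)^{1/4}$ and sum over the epochs. The first task costs at most $1$. Truncating the last epoch only removes nonnegative terms. $\square$

Applying this to a net of $H$ gives our first main result.

**Theorem 3.** *Given $H$, $\kappa$ and $\nu$, there is a learner that, on every $\kappa$-consistent sequence with reference distribution $\nu$, satisfies*

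$$\mathrm{exc}_n\le\Psi(2+d\log n)\Big(\frac{\kappa\,d^*}n\Big)^{1/4}.$$

*Proof.* We may assume $\kappa\le n$. By Haussler's packing bound [22], $H$ has a $1/(\kappa n)$-net $F\subset H$ for the distance $\nu\{h\ne h'\}$ with $\log|F|\le Cd\log n$. Since $P_t\le\kappa\nu$, restricting to $F$ costs at most $1/n$ on each task. The loss vectors $(\mathbf 1[h(x)\ne y])_{h\in F}$ form a known set of size at most $2(|F|+1)^{d^*}$. Apply Theorem 2. $\square$

For the rotating halfplanes of [2], with a bounded input density on a disc, the average excess error thus tends to zero with one example per task. The learner does not need to be told that the change is a rotation.

Theorem 2 also allows one to select among transfer algorithms whose quality varies over time. Suppose tasks are drawn independently from environments $T_t$ with $T_{t+1}=T_tK$ and $T_t\le\kappa\lambda$, where $K$ is now a kernel on tasks. Let $\mathcal A$ be a finite set of algorithms that produce a classifier from the training sets of two consecutive tasks. Hold out one further example from each task.

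**Corollary 1.** *One can choose an algorithm for each task so that its expected error exceeds that of the best algorithm for that time step by at most $\Psi(2+\log(n|\mathcal A|))\,(\kappa^2|\mathcal A|/n)^{1/4}$ on average.*

*Proof.* Let a state consist of two consecutive tasks, their data, and any internal randomness of the algorithms. As in [2], treat even and odd times separately. Within each parity the states are independent. Their laws evolve by the kernel that applies $K^2$ independently to both tasks and redraws everything else. These laws are bounded by $\kappa^2$ times a fixed distribution. Apply Theorem 2 to the held-out losses, with $\mathcal Z=\{0,1\}^{\mathcal A}$. $\square$

The law of change also need not hold exactly.

**Corollary 2.** *Suppose the first condition in (1) is weakened to $\|\mu_{t+1}-\mu_tK\|_{\mathrm{TV}}\le\Delta$. Restarting the learner of Theorem 3 every $w$ tasks, $2\le w\le n$, gives the bound of that theorem with $w$ in place of $n$, plus $Cw\Delta$.*

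*Proof.* In Lemma 4, start the auxiliary chain from $\mu_{a-T+1}$ at time $a-T+1$, and call its marginals $\mu_s'$. Let $\bar\mu$ be their average over $a-T<s\le a$, and let $f_s$ be the density of $\mu_s\wedge\mu'_s$. Then $\frac1T\sum_sf_s\le1$, so the bound on $\int f_s^2\,d\bar\mu$ is unchanged. Kernels contract total variation, so the last equality in (7) holds up to $CT\Delta$ in each coordinate. This adds $CT\Delta$ to the average excess of the good expert, and $T\le w$. $\square$

For fixed $H$ and $\kappa$ and $n\ge\Delta^{-4/5}$, this gives $\Delta^{1/5-o(1)}$. Here $\Delta$ measures deviation from an unknown law, whereas the classical drift model [3] takes $K$ to be the identity.

## 5 Unknown reference distribution

Without $\nu$, the net must be built from observed inputs, and it becomes inaccurate when the tasks move to new regions. Following an idea of Blanchard [23], we rebuild it on nested time scales. As in [23, 24], bounded densities limit the total mass of new regions. The additional ingredient is Lemma 4, which makes the cost of describing the dynamics on a region proportional to its mass.

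**Theorem 4.** *Given only $H$ and $\kappa$, there is a learner that, on every $\kappa$-consistent sequence, satisfies*

$$\mathrm{exc}_n\le\Psi(2+d\log n)\Big(\frac{\kappa^2d^*}n\Big)^{1/4}.$$

*Proof.* Excess errors are nonnegative, so we may increase $n$ to a power of two at the cost of a constant factor. Put $\varepsilon_0=(\kappa^2/n)^{1/4}$ and $\theta=\varepsilon_0n$. We may assume $\varepsilon_0\le1$, which implies $\kappa\le\theta$.

*New regions.* Let $\varphi_t=dP_t/d\nu\le\kappa$ and $\Phi_b=\sum_{t\le b}\varphi_t$. Define $U_b=\{x:\Phi_b(x)<\theta\}$. These sets are used only in the analysis.

The VC inequality for independent, not necessarily identically distributed points, with a union bound over $b$, gives the following event of probability at least $1-1/n$. Whenever $b\le n$ and $h,h'\in H$ agree on $x_1,\dots,x_b$, we have $\int_{h\ne h'}\Phi_b\,d\nu\le C\sqrt{dn\log n}$. On this event, such a pair satisfies, for every $t$,

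$$P_t\big(\{h\ne h'\}\setminus U_b\big)\le\frac{\kappa}{\theta}\,C\sqrt{dn\log n}=C\varepsilon_0\sqrt{d\log n}=:\varepsilon_1. \tag{8}$$

*Decomposition of the errors.* Let $F_b\subset H$ contain one representative of each labeling of $x_1,\dots,x_b$, and let $h^{[b]}$ be the representative of $h$. The set $F_0$ has one element. Pointwise, $\sum_t\varphi_t\mathbf 1_{U_{t-1}}\le\theta+\kappa$. So by (8), restricting task $t$ to $F_{t-1}$ costs at most $2\theta+n\varepsilon_1$ in total.

For $1\le a<n$, let $T(a)$ be the largest power of two dividing $a$. Put $a^-=a-T(a)$ and $I_a=\{a+1,\dots,a+T(a)\}$. The indices $a$ with $t\in I_a$ are exactly the positive terms of the sequence $t-1,\ (t-1)^-,\ ((t-1)^-)^-,\dots$ Therefore

$$\mathrm{er}_t(h^{[t-1]})=\mathrm{er}_t(h^{[0]})+\sum_{a:\,t\in I_a}\delta_{a,t}(h^{[a]}),\qquad \delta_{a,t}(f)=\mathrm{er}_t(f)-\mathrm{er}_t(f^{[a^-]}). \tag{9}$$

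The first term on the right does not depend on $h$. Let $\delta^\circ_{a,t}\in\mathbb R^{F_a}$ be the contribution to $\delta_{a,t}$ from inputs in $U_{a^-}$. By (8), $\|\delta_{a,t}-\delta^\circ_{a,t}\|_\infty\le\varepsilon_1$.

The vectors of loss differences that define $\delta_{a,t}$ form a set $\mathcal Z_a\subset[-1,1]^{F_a}$, which the learner knows at time $a$. Sauer's lemma gives $\log|F_a|\le Cd\log n$ and $\log|\mathcal Z_a|\le Cdd^*\log n$. So Theorem 1 holds for all these sets with a common constant $A=d^*\Psi(2+d\log n)\ge\log(2n)$. Let $\mathcal K_a$ be the corresponding set $\operatorname{conv}S(T,T)$, where $T=T(a)$. For every realization of the sample, Lemma 4 gives

$$(\delta^\circ_{a,t})_{t\in I_a}\in\sqrt{\kappa\rho_a}\,\mathcal K_a,\qquad\rho_a=\frac1T\sum_{t=a-T+1}^{a+2T}P_t(U_{a-T}). \tag{10}$$

For each scale $T$ we claim that

$$\sum_{a:\,T(a)=T}T\rho_a\le2(\theta+3\kappa T). \tag{11}$$

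Fix $x$, and take the largest $a$ of this scale with $x\in U_{a-T}$. All windows in (10) that count $x$ end by time $a+2T$, and each time belongs to at most two windows. Also $\Phi_{a+2T}(x)\le\theta+3\kappa T$. Integrating over $\nu$ proves (11).

*A short description.* Put $\varepsilon=\varepsilon_0A^{1/4}$. We define approximations $\hat\delta_{a,t}$ to $\delta^\circ_{a,t}$.

At a scale $T<\theta/\kappa$ we use zero. By (11), the sup-norm errors at this scale sum to at most $8\theta$.

At a scale $T\ge\theta/\kappa$, inequality (11) gives $\sum_a\rho_a\le8\kappa$. Let $k_a=\lfloor\kappa\rho_a/\varepsilon^2\rfloor$. If $k_a=0$, the sequence in (10) has norm at most $\varepsilon$, and we again use zero. Otherwise it lies in $\sqrt{2k_a}\,\varepsilon\,\mathcal K_a$. This set has an $\varepsilon$-cover of size at most $e^{2k_aA}$, which the learner can construct at time $a$ for each value of $k_a$. We use a nearest centre. By (4), the sup-norm errors at this scale sum to at most $3\varepsilon n$.

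Write the index of the chosen centre with $k_a$ digits in base $\lceil e^{2A}\rceil$, and tag each digit with $a$. Over all scales, $\sum_ak_a\le8\kappa^2\log_2n/\varepsilon^2$. All approximations are therefore specified by one message from a fixed set of $M$ messages, where

$$\log M\le C\kappa^2A\log n/\varepsilon^2=Cn\varepsilon^2\log n.$$

*Aggregation.* Every message defines an expert. At time $t$ it decodes the approximations for all $a$ with $t\in I_a$, using zero for invalid indices, and plays a minimizer over $h\in F_{t-1}$ of $\sum_a\hat\delta_{a,t}(h^{[a]})$. Its advice depends only on $x_1,\dots,x_{t-1}$. By (9) and the bounds above, on the event (8) some expert has total excess at most $Cn(\varepsilon+\varepsilon_1)\log n$.

Which expert this is depends on the sample. However, for each fixed expert, the observed losses minus the true errors form a bounded martingale difference sequence. By the Azuma–Hoeffding inequality, the largest of the $M$ sums has expectation at most $C\sqrt{n\log(2M)}$. Running exponential weights over the experts thus gives

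$$\mathrm{exc}_n\le C(\varepsilon+\varepsilon_1)\log n+C\sqrt{\frac{\log(2M)}n}+\frac1n,$$

which implies the stated bound. $\square$

Identical tasks are $1$-consistent, so finite VC dimension is necessary by the usual no-free-lunch theorem. Hence for every fixed $\kappa\geq1$, the classes learnable under an unknown law of change are exactly the classes learnable from i.i.d. data.

## 6 Optimality of the rate

The lower bound holds for deterministic changes that leave labels untouched. It also allows a stronger learner, which receives $m$ examples per task, sees those of the current task before predicting, and may output any classifier.

**Theorem 5.** *Let $\kappa,k,m,n$ be positive integers. Let $\nu$ be uniform on $\mathcal X=\{-1,1\}^k\times[0,1)$, and let $H$ consist of the first $k$ coordinates and their negations, so that $d^*=k$ and $d\le\log_2(2k)$. For every learner there are a $\nu$-preserving bijection $g$, a labeling $y$ and a distribution $P_1\le\kappa\nu$ with the following property. If $D_t$ is the law of $(g^{t-1}(x),y(x))$ for $x\sim P_1$, then the tasks are $2\kappa$-consistent and*

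$$\mathrm{exc}_n\ge c\,\min\Big\{\frac1{\sqrt m},\ \Big(\frac{\kappa\,d^*}{mn}\Big)^{1/4}\Big\}.$$

*Proof.* Let $r$ be the smallest odd integer that is at least $\max\{16m,\,4\sqrt{mn/(\kappa k)}\}$. Consider states $(i,w,l)$ with $0\le i<\kappa$, $w\in\{-1,1\}^{kr}$ and $1\le l\le L$, where $L$ is large. One step increases $i$ modulo $\kappa$. When $i$ returns to zero, it also shifts $w$ cyclically by one position. This is a bijection of the states.

Initially $i=0$, the pair $(w,l)$ is uniform, and the label is $w_0$. Say that task $t$ has *phase* $(i,j)$ if $t-1\equiv i+\kappa j\pmod{\kappa kr}$. At such a task the first component is $i$, the pair $(w,l)$ is uniform, and the label is $w_j$.

Draw independent uniform signs $\sigma_{i,j}$. Split the $kr$ positions into $k$ blocks of size $r$. Give each state the visible part $u\in\{-1,1\}^k$, where $u_b$ is the majority of $\sigma_{i,j}w_j$ over the positions $j$ in block $b$. Every value of $u$ belongs to the same number $L'\ge L$ of states. Divide $\{u\}\times[0,1)$ into $L'$ equal intervals, and assign them to these states by a uniformly random bijection, independently for each $u$. Let $g$ translate the interval of each state onto that of its successor. Then $g$ preserves $\nu$, and every $P_t$ is at most $\kappa\nu$.

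In phase $(i,j)$, with $j$ in block $b$, the vector $u$ is uniform and

$$\mathbf E[y\mid u]=\beta\,\sigma_{i,j}u_b,\qquad\beta=\frac1r\,\mathbf E|w_0+\dots+w_{r-1}|\in\Big[\frac1{\sqrt{2r}},\frac1{\sqrt r}\Big].$$

The best error in $H$ is therefore $(1-\beta)/2$.

Fix a task, and consider all training examples together with one test example. Their states are distinct with probability at least $1-(mn+1)^2/L$. Given distinct states, their intervals are sampled uniformly without replacement for each value of $u$. So, up to total variation $2(mn+1)^2/L$, we may replace the last input coordinates by independent uniform noise.

After this replacement, only examples of phase $(i,j)$ carry information about $\sigma_{i,j}$. There are at most $N=m+mn/(\kappa kr)$ of them. Each contributes $\beta\log\frac{1+\beta}{1-\beta}\le4\beta^2$ to the Kullback–Leibler divergence between the two values of this sign. Our choice of $r$ gives $N\beta^2\le1/8$. By Pinsker's inequality, the two laws of the data are within total variation $1/2$.

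Thus any prediction $\hat y$ satisfies $\mathbf E[y\hat y]=\beta\,\mathbf E[\sigma_{i,j}u_b\hat y]\le\beta/2$, and its excess error is at least $\beta/4$. For large $L$ the excess is at least $\beta/5$ in the original construction. Average over the tasks, and fix signs and bijections that attain the average. $\square$

For fixed $m$, Theorems 3 and 5 agree up to $n^{o(1)}$. Taking $\kappa\ge n$ shows that consistency without an overlap assumption cannot give vanishing error. The dependence on $d^*$ is unavoidable even when it is exponential in $d$.

Averaging over tasks is necessary as well. In the construction take $\kappa=k=1$ and $w\in\{-1,1\}^n$, and replace the majority by $u=\sigma w_{n-1}$. As $L\to\infty$, the first $n-1$ tasks reveal nothing about $\sigma$, while task $n$ has $y=\sigma u$. No learner can solve this prescribed task from the earlier ones.

## 7 Conclusion

We have shown that a fixed law of change with bounded densities makes lifelong learning possible for every VC class. The learner needs no model of the change and only one example per task. It competes with the best hypothesis of each task, and the optimal exponent of its average excess error is $1/4$.

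Several questions remain. Our learners aggregate exponentially many experts, so the results are statistical and do not give efficient algorithms. We do not know whether $\Psi$ can be made polylogarithmic, or whether the second factor of $\kappa$ in Theorem 4 is needed. Our upper bounds also use only one example per task and do not match the dependence on $m$ in Theorem 5.
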